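# Sustained Motion under Prediction Budgets: A Torsion Criterion for Fully Actuated Agents and the Belt Trick on SO(3)

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which motions a synchronous distributed model predictive controller can sustain when each new prediction must stay within an update budget of the previous one. We consider fully actuated second-order agents with bounded speed, exact execution, horizon $H$, and a terminal set around a rest configuration. If a step and a revision together are too short to cross a hole of the free space, the executed path followed by the current prediction has a constant homotopy class. Suppose also that the agents can hover, and that a periodic motion is strictly admissible at its own and every lower speed. We prove that a budget $O(1/H)$ suffices if the motion has finite order in the fundamental group of the free space. Otherwise the budget has a positive lower bound that is independent of $H$. For a rigid body with inertia $J$ spinning through its terminal attitude at a strictly admissible rate $\omega$, with torque limit above $\|J\|\omega^2$, the least budget is $(2\pi+o(1))/H$ outside a countable set of rates. Predictions that attain this rate perform Dirac's belt trick. The lower bounds hold for every cost, while the upper bounds use costs designed for the reference.

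## 1. Introduction

Parallel distributed model predictive control (DMPC) commonly protects coupled constraints by limiting how far an agent may depart from a trajectory known to its neighbors. Compatibility constraints, consistency constraints, and contracts follow this principle [2–5]. Zhang, Liu, Xu, and Yang [1] give a metric version on product manifolds with $\mathrm{SO}(3)$ factors. Each agent announces a scalar budget, enforces it as a trajectory trust region, and caps it so that the shifted prediction remains feasible. They prove safety, recursive feasibility, and a practical value decrease inside a local chart.

These guarantees do not say which motions remain available. The question matters when the terminal set is a safe resting mode and the commanded motion is something else, as in a predictive safety filter [6]. Can a spacecraft keep spinning, or keep circling a neighbor, while always holding a certified plan to return to rest? Each predicted stage is revised $H$ times before it is executed. One might therefore expect that a budget equal to the diameter of the configuration space divided by $H$ is always enough.

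That expectation is false. Geometric MPC escapes the obstruction to continuous attitude stabilization because its feedback may be discontinuous [7, 8]. A budget prevents successive predictions from jumping, so the prediction behaves like a tether joining the plant to the terminal set. A tether can be wound around a circle only finitely often. On $\mathrm{SO}(3)$, however, it can shed two turns at a time [9].

The paper makes three contributions, all for fully actuated second-order agents with bounded speed and exact execution.

(i) We prove that the executed path followed by the prediction has a conserved homotopy class when steps and budgets are small enough. For planar collision avoidance with steps shorter than the safety distance, the feasibility cap enforces this for every budget rule.

(ii) We characterize the motions that can be sustained with a vanishing budget. Under hovering and sampling assumptions, a reference that is strictly admissible at its own and every lower speed needs budget $O(1/H)$ if its lift to the universal cover is relatively compact. Otherwise no horizon helps. For periodic references, the criterion is finite order in the fundamental group. Any positive margin in speed and actuation is sufficient.

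(iii) For a steady spin through the terminal attitude, we obtain the sharp constant $2\pi$ under a torque condition and outside countably many rates. This is twice the diameter of $\mathrm{SO}(3)$. For isotropic inertia and rates up to a third of the limit, we determine the order of the constant at every torque level. A keep-out cone whose half-angle exceeds one step destroys the $1/H$ decay, even if the executed spin stays far from it.

The positive results construct predictions that pass every check of the budget protocol. They do not show that a local solver with an ordinary tracking cost will find those predictions.

## 2. Setting and Admissible Motions

### 2.1. Notation and product geometry

Agent $i\in\{1,\dots,N\}$ has a configuration $q_i\in\mathcal Q_i$, where $\mathcal Q_i$ is a finite product of Euclidean spaces and copies of $\mathrm{SO}(2)$ and $\mathrm{SO}(3)$. Put $\mathcal Q=\prod_i\mathcal Q_i$. On any such product, $d$ is the maximum of the Euclidean distances and rotation angles of the factors. This is the coupling metric of [1] with unit conversion factor. We write $\mathrm{Exp}(a)=\exp(a^\wedge)$, and $\mathrm{Log}$ for its principal vector-valued inverse.

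A *segment* is a constant-speed minimizing geodesic in every factor. It is unique when all rotational distances between its endpoints are below $\pi$. A *polygon* joins successive points by segments. Closed balls of radius below $\pi$ are contractible, and those of radius below $\pi/2$ are convex.

A universal cover carries the lifted length metric $\tilde d$. The cover of $\mathrm{SO}(3)$ is the sphere $S^3$ of unit quaternions, with $\tilde d(1,-1)=2\pi$.

### 2.2. Dynamics and constraints

The state at time $s$ is $x(s)=(q(s-1),q(s))$. Full actuation means that the input of agent $i$ is a continuous function of $(q_i(s-1),q_i(s),q_i(s+1))$, and that the dynamics impose no other relation on this triple.

The spacecraft model of [1] has this form. Its sample time is $h$, and its velocity is $v(s)=(p(s)-p(s-1))/h$. With inertia $J\succ0$, angular velocity $\Omega$, and torque $\tau$, its attitude update reads

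$$
\begin{aligned}
\xi(s)&:=h\Omega(s)=\mathrm{Log}\big(R(s-1)^\top R(s)\big),\\
h^2\tau(s)&=J\big(\xi(s+1)-\xi(s)\big)+\xi(s)\times J\xi(s).
\end{aligned}\tag{1}
$$

The *free space* $\mathcal F\subset\mathcal Q$ is compact. It is defined by finitely many continuous inequalities on individual agents and by edge constraints $g_{ij}(q_i,q_j)\le0$. Each $g_{ij}$ is $L_{ij}$-Lipschitz in its second argument and is enforced by both agents. We suppress the index of multiple constraints on an edge and absorb numerical tolerances into $g_{ij}$. Unlike [1], we do not confine attitudes to a chart.

Fix a step bound $0<\nu<\pi$, which applies to translations as well as rotations. A triple of configurations is *admissible* if its entries lie in $\mathcal F$, successive entries are within distance $\nu$, and its inputs lie in the input boxes. Let $\mathcal F^\circ$ and $\mathcal A^\circ$ be the open sets of configurations and triples for which all these inequalities are strict.

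## 3. Prediction-Budget Runs

### 3.1. Accepted predictions

Let $\mathcal X_f$ be the terminal set, and let $\Phi$ be the closed-loop map of the terminal controller. We index predictions by absolute time. Thus $q(s|t)$, $0\le s\le t+H+1$, lists the executed past, the prediction accepted at time $t$, and one terminal extension. The row $t=0$ is the warm start.

A *run* is such an array, with budgets $\rho_i(t)\ge0$, that satisfies the following conditions. The last three apply for $t\ge1$.

- **(R1)** All successive triples of $q(\cdot|t)$ are admissible, $x(t+H|t)\in\mathcal X_f$, and $x(t+H+1|t)=\Phi(x(t+H|t))$.
- **(R2)** $q(s|t)=q(s|t-1)$ for $s\le t$.
- **(R3)** $d(q_i(s|t),q_i(s|t-1))\le\rho_i(t)$ for $t<s\le t+H$.
- **(R4)** $g_{ij}(q_i(s|t'),q_j(s|t-1))\le-2L_{ij}\rho_j(t)$ for $t<s\le t+H$ and $t'\in\{t-1,t\}$.

Condition (R3) is the trust region of [1]. Condition (R4) is its feasibility cap when $t'=t-1$ and its two-layer tightening when $t'=t$. The executed configuration is $q(s):=q(s|s)$, and we put $\rho(t)=\max_i\rho_i(t)$.

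For our plants, every nominal closed loop of [1, Algorithm 1] is a run, whatever its cost or budget request. Conversely, that algorithm produces any given run with constant budget. It suffices to take that constant as both initial budget and floor, and to penalize squared distance from the prescribed prediction.

### 3.2. References and the least budget

A *reference* is a Lipschitz curve $\gamma:\mathbb R\to\mathcal Q$, with time measured in samples. Define

$$
\rho^\star(\gamma,H)=\inf\{\rho>0:\text{ some run has }\rho(t)\le\rho\text{ for all }t\text{ and }q(s)=\gamma(s)\text{ for all large }s\},
$$

with $\inf\varnothing=\infty$. The reference is *regular* if the triples

$$
\big(\gamma(\sigma-\lambda),\gamma(\sigma),\gamma(\sigma+\lambda)\big),\qquad \sigma\in\mathbb R,\quad 0\le\lambda\le1,\tag{2}
$$

lie in a compact subset of $\mathcal A^\circ$. In words, it can be flown with a uniform margin at its own speed and at every lower speed. For example, an unobstructed principal-axis spin below the rate limit is regular for every positive torque limit.

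## 4. Main Results

### 4.1. Assumptions

**Assumption 1.** The set $\mathcal X_f$ is compact and contains $x_d=(q_d,q_d)$, where $q_d\in\mathcal F^\circ$. The terminal controller is admissible and maps $\mathcal X_f$ into itself. A continuous function $V\ge0$, vanishing only at $x_d$, satisfies $V\circ\Phi\le\vartheta V$ on $\mathcal X_f$ for some $\vartheta\in[0,1)$. Both configurations of every terminal state lie in a closed ball $\mathcal B\subset\mathcal F$ with center $q_d$ and radius $r_f<\pi/2$.

**Assumption 2.** The set $\mathcal F^\circ$ is connected, and $(q,q,q)\in\mathcal A^\circ$ for all $q\in\mathcal F^\circ$.

**Assumption 3.** For some $b\in(\nu,\pi]$, there is a connected open set $\mathcal O\supset\{q:d(q,\mathcal F)<b\}$ such that $\pi_1(\mathcal F^\circ)\to\pi_1(\mathcal O)$ is injective.

Assumption 1 covers a terminal equality constraint and the quadratic terminal design of [1] at a sufficiently small level. Assumption 2 says that the agents can hover. Assumption 3 says that one sample cannot jump across a hole. It is needed only for the negative half of Theorem 2.

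**Lemma 1.** Under Assumption 1, there is a function $e(\rho)$, independent of $H$ and tending to zero as $\rho\downarrow0$, with the following property. In every run with budgets at most $\rho$, both configurations of $x(t+H|t-1)$ lie within $e(\rho)$ of $q_d$ for all large $t$.

*Proof.* Let $m$ be a modulus of continuity of $V$, and put $y_t=x(t+H|t-1)$. By (R1)–(R3),

$$
V(y_{t+1})\le\vartheta V(x(t+H|t))\le\vartheta V(y_t)+m(\rho).
$$

Hence eventually $V(y_t)\le m(\rho)/(1-\vartheta)+\rho$. By compactness, these sublevel sets shrink to $x_d$ as $\rho\downarrow0$. ∎

### 4.2. A conserved homotopy class

Let $\mathcal F_\nu$ be the compact union of all segments of length at most $\nu$ with endpoints in $\mathcal F$. For $t\ge1$ and $0\le s<t+H$, a *cell* of a run is the closed polygon through

$$
q(s|t-1),\quad q(s+1|t-1),\quad q(s+1|t),\quad q(s|t).
$$

A connected open set $\mathcal O\supset\mathcal F_\nu$ *carries* the run if every cell is uniquely defined, lies in $\mathcal O$, and is null-homotopic there.

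**Lemma 2.** A connected open set $\mathcal O$ carries a run in each of the following cases.

(a) It contains $\{q:d(q,\mathcal F)<b\}$ for some $b\in(\nu,\pi]$, and all budgets are below $b-\nu$.

(b) The configurations are planar positions, every edge has the constraint $d_{\rm safe}-\|p_i-p_j\|\le0$ with $L_{ij}=1$, the step bound satisfies $\nu<d_{\rm safe}$, and $\mathcal O=\{p:p_i\ne p_j\text{ on every edge}\}$. No further bound on the budgets is required.

*Proof.* (a) A cell has length at most $2(\nu+\rho(t))<2b$. It therefore lies in a closed ball of radius below $b$ about one of its vertices. This ball is contractible and contained in $\mathcal O$. Also $\mathcal F_\nu\subset\mathcal O$, since $\nu<b$.

(b) A planar segment of length at most $2\nu$ whose endpoints have norm at least $d_{\rm safe}$ avoids the origin. This gives $\mathcal F_\nu\subset\mathcal O$.

Fix an edge, and let $\bar z(s)$ and $\hat z(s)$ be the values of $p_i-p_j$ in rows $t-1$ and $t$. At a revised stage, the two caps give

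$$
\|\hat z(s)-\bar z(s)\|\le\rho_i(t)+\rho_j(t)\le\|\bar z(s)\|-d_{\rm safe}.
$$

Thus $z_\lambda=(1-\lambda)\bar z+\lambda\hat z$ has norm at least $d_{\rm safe}$ at every stage, for all $\lambda\in[0,1]$. Its steps have length at most $2\nu$. The bilinear interpolation of each cell therefore lies in $\mathcal O$. ∎

**Theorem 1.** Let Assumption 1 hold, and let $\mathcal O$ carry a run. Let $\Gamma_t$ be the polygon through $q(0|t),\dots,q(t+H|t),q_d$. Then all $\Gamma_t$ are homotopic in $\mathcal O$ with fixed endpoints.

Lift them to the universal cover of $\mathcal O$ from a common initial point, and let $\tilde q_d$ be their common endpoint. For $s>H$,

$$
\tilde d(\tilde q(s),\tilde q_d)\le\sum_{t=s-H}^{s-1}\rho(t)+d\big(q(s|s-H-1),q_d\big).\tag{3}
$$

*Proof.* Let $\tilde q(s|t)$ be the lifted vertices of row $t$. We claim that the segment from $q(s|t-1)$ to $q(s|t)$ lifts to a path from $\tilde q(s|t-1)$ to $\tilde q(s|t)$. This is trivial at $s=0$. It passes from $s$ to $s+1$ because the intervening cell lifts to a closed curve. Consequently,

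$$
\tilde d\big(\tilde q(s|t),\tilde q(s|t-1)\big)\le\rho(t),\qquad s\le t+H.\tag{4}
$$

The points $q(t+H-1|t-1)$, $q(t+H|t-1)$, and $q(t+H|t)$ lie in the convex ball $\mathcal B$, as do the segments joining them. Their lifts therefore lie in one sheet over $\mathcal B$. This sheet is independent of $t$ and contains exactly one lift $\tilde q_d$ of $q_d$. All lifted $\Gamma_t$ end there, which proves the homotopy statement.

Stage $s$ first appears in row $s-H-1$, in that same sheet. It reaches its executed value in row $s-1$. Summing (4) gives (3). ∎

**Corollary 1.** Under the conditions of Theorem 1, suppose a prediction repeats: $q(s+T|t+T)=q(s|t)$ for $t\le s\le t+H$. Then the loop executed between $t$ and $t+T$ is null-homotopic in $\mathcal O$.

*Proof.* The path $\Gamma_{t+T}$ is $\Gamma_t$ with that loop inserted, and the two paths are homotopic. ∎

On $\mathrm{SO}(3)$ with budgets below $\pi-\nu$, predictions can therefore repeat only after an even number of executed turns. Theorem 1 also affects regulation with such budgets. Suppose a body starts at angle $\varphi<\pi$ from its target, with a warm start that goes the long way around. If its predictions converge to the target, it rotates through at least $2\pi-\varphi$, whatever the cost.

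### 4.3. Realization by contractions

A *contraction of width* $\Lambda>0$ of a reference $\gamma$ is a map $F:\mathbb N_0\times[0,\Lambda]\to\mathcal Q$ with three properties:

- $F(s,0)=\gamma(s)$ and $F(s,\Lambda)=q_d$;
- each $F(s,\cdot)$ is 1-Lipschitz;
- all triples $(F(s-1,\theta),F(s,\theta),F(s+1,\theta))$ lie in one compact subset of $\mathcal A^\circ$.

**Lemma 3.** Let Assumption 1 hold, and let $\gamma$ have a contraction of width $\Lambda$. For all sufficiently large $H$, there is a run with constant budget $\rho=\Lambda/(H-2)$ that starts at rest at $q_d$ and has $q(s)=\gamma(s)$ for $s\ge H-1$.

*Proof.* Set $q(s|t)=F(s,\theta(s,t))$, where

$$
\theta(s,t)=\min\Big\{\Lambda,\ \max\big\{0,\ \rho(s-t-1),\ \Lambda-\rho\min\{s-1,t\}\big\}\Big\}.\tag{5}
$$

Changing $s$ or $t$ by one changes $\theta$ by at most $\rho$, which gives (R3). For $t\ge s-1$, the value is independent of $t$, which gives (R2). That executed value is zero when $s\ge H-1$.

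We have $\theta=\Lambda$ when $t=0$ or $s\ge t+H-1$. Hence the warm start is at rest and the terminal conditions hold. Each triple of $q(\cdot|t)$ is within $\rho$ of a triple of the contraction. It is therefore admissible when $\rho$ is small, which completes (R1).

By compactness, every edge function is at most $-\delta$ on the image of $F$, for some $\delta>0$. Both left sides in (R4) are then at most $-\delta+L_{ij}\rho$. Thus (R4) holds once $3L_{ij}\rho\le\delta$ for all edges. ∎

It remains to construct contractions. The next lemma ignores the dynamics, and the one after it restores them.

A regular reference has *bounded winding* if its restriction to $[0,\infty)$ has a relatively compact lift to the universal cover of $\mathcal F^\circ$.

**Lemma 4.** Let $\mathcal F^\circ$ be connected and contain $q_d$, and let $\gamma$ be regular with bounded winding. There is a Lipschitz map $G$ from $[0,\infty)\times[0,1]$ into a compact subset of $\mathcal F^\circ$ such that

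$$
G(\sigma,0)=\gamma(\sigma),\qquad G(\sigma,1)=q_d.\tag{6}
$$

*Proof.* Work in the universal cover. Let $K$ be the compact closure of the lift $\tilde\gamma$, and fix a lift $\tilde q_d$. Choose $\delta>0$ so small that the balls of radius $4\delta$ about points of $K$ project isometrically onto convex balls in $\mathcal F^\circ$.

Take a finite $\delta$-net $Z\subset K$ and $\eta>0$ with $\eta\operatorname{Lip}(\gamma)\le\delta$. Choose $z_k\in Z$ within $\delta$ of $\tilde\gamma(k\eta)$, so that $\tilde d(z_k,z_{k+1})\le3\delta$. Let $c$ be the polygon with $c(k\eta)=z_k$. On $[k\eta,(k+1)\eta]$, the curves $\tilde\gamma$ and $c$ stay within $2\delta$ and $3\delta$ of $z_k$, respectively. Joining them by segments gives a Lipschitz homotopy from $\tilde\gamma$ to $c$.

For each $z\in Z$, fix a smooth path to $\tilde q_d$. For each ordered pair $z,z'$ within distance $3\delta$, the two paths and the segment $zz'$ form a Lipschitz loop. The cover is a simply connected manifold, so this loop has a Lipschitz filling. Parametrize the filling by a square whose bottom is the segment, whose sides are the two paths, and whose top is constant.

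Place the squares for the pairs $(z_k,z_{k+1})$ side by side. This contracts $c$ to $\tilde q_d$. Only finitely many different squares occur, so the resulting map is Lipschitz and has relatively compact image. Concatenate the two homotopies and project. ∎

The curves $G(\cdot,r)$ may violate the speed and input limits by any factor. To repair this, we fly the reference slightly faster and save the time gained for long pauses. All motion in the $r$ direction then takes place slowly, while $\sigma$ is held fixed.

**Lemma 5.** Let $G$ satisfy (6), with positive Lipschitz constants $K_\sigma$ and $K_r$ in its two arguments. For integers $P\ge4$ and $M\ge10$, put

$$
\Lambda=2MPK_\sigma+2K_r.\tag{7}
$$

There is a map $F$ with the first two properties of a contraction of width $\Lambda$, each of whose triples has one of the following forms, with an absolute constant $C_0$:

- **(A)** $(\gamma(\sigma-\lambda),\gamma(\sigma),\gamma(\sigma+\lambda'))$, where $0\le\lambda,\lambda'\le M/(M-5)$ and $|\lambda-\lambda'|\le2/P$;
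- **(B)** $(G(\sigma,r_-),G(\sigma,r),G(\sigma,r_+))$, where $|r_\pm-r|\le C_0/P$ and $|r_+-2r+r_-|\le C_0/P^2$.

*Proof.* Put $B=MP$, and let $|s|_B$ be the distance from $s$ to $B\mathbb Z$. Define a clock $S$ by

$$
S(0)=0,\qquad S(s+1)-S(s)=\mu\min\Big\{1,\frac{(|s|_B-P-2)_+}{P}\Big\},
$$

where $\mu$ is chosen so that $S(B)=B$. The minimum differs from one at no more than $4P+3\le5P$ indices per period. Hence $1\le\mu\le M/(M-5)\le2$. The increments of $S$ lie in $[0,\mu]$, successive increments differ by at most $2/P$, and

$$
S(s)=kB\quad\text{whenever }|s-kB|\le P+2.\tag{8}
$$

Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. Put $\beta(s)=\psi(|s|_B/P)$. Its first and second differences are bounded by $C_0/P$ and $C_0/P^2$. Finally, put $S_0(s)=B\lfloor s/B\rfloor$.

Define $F$ by evaluating $G$ along the four successive linear interpolations

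$$
(s,0)\ \to\ (S(s),0)\ \to\ (S(s),\beta(s))\ \to\ (S_0(s),\beta(s))\ \to\ (S_0(s),1).
$$

Give these legs parameter lengths $BK_\sigma$, $K_r$, $BK_\sigma$, and $K_r$. Since $|S(s)-s|\le B$ and $|S(s)-S_0(s)|\le B$, each $F(s,\cdot)$ is 1-Lipschitz. Its endpoints are $\gamma(s)$ and $q_d$.

Consider a triple centered at $s$. On the first leg it has type (A). On the second leg there are two cases. If $|s|_B\ge P+1$, then $\beta$ vanishes on the triple, which has type (A). Otherwise $S$ is constant on the triple by (8), which gives type (B).

On the last two legs, suppose first that $S_0$ jumps within the triple. All three indices are then within distance two of $B\mathbb Z$. Thus $\beta=1$ and the triple is $(q_d,q_d,q_d)$, which has type (B). If $S_0$ does not jump, the two cases used for the second leg also apply to the third, and the fourth leg has type (B). ∎

### 4.4. The torsion criterion

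**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\gamma$ be regular.

(a) If $\gamma$ has bounded winding, there are constants $C$ and $H_0$, depending on the plant and on $\gamma$, such that $\rho^\star(\gamma,H)\le C/H$ for $H\ge H_0$.

(b) If Assumption 3 also holds and $\gamma$ does not have bounded winding, then $\rho^\star(\gamma,H)\ge b-\nu$ for every $H$.

A periodic $\gamma$ has bounded winding if and only if its loop has finite order in $\pi_1(\mathcal F^\circ)$.

*Proof.* (a) Apply Lemma 5 to the map of Lemma 4. As $P,M\to\infty$, triples of type (A) approach the family (2) uniformly. Triples of type (B) uniformly approach the rest triples over the closure of the image of $G$. Both limiting families lie in compact subsets of $\mathcal A^\circ$, by regularity and Assumption 2. For sufficiently large fixed $P$ and $M$, the map $F$ is therefore a contraction. Lemma 3 applies.

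(b) Suppose a run with budgets below $b-\nu$ executes $\gamma$ for $s\ge s_0$. By Lemma 2(a), $\mathcal O$ carries it. Regularity places the arc $\gamma|_{[s,s+1]}$ in the closed ball of radius $\nu$ about $\gamma(s)$. The arc is thus homotopic in $\mathcal O$ to the segment with the same endpoints. Consequently, one lift $\tilde\gamma$ passes through all $\tilde q(s)$ with $s\ge s_0$.

By Theorem 1, the lifted prediction at time $s$ joins $\tilde q(s)$ to $\tilde q_d$. Every $\tilde\gamma(\sigma)$ with $\sigma\ge s_0$ is therefore reached from $\tilde q_d$ by lifting a path in $\mathcal F_\nu$ of length at most $r_f+H\nu+\operatorname{Lip}(\gamma)$. Such paths, parametrized on $[0,1]$ with that Lipschitz bound, form a compact family by the Arzelà–Ascoli theorem. The endpoint of a lift depends continuously on the path. Hence $\tilde\gamma([0,\infty))$ has compact closure in the cover of $\mathcal O$.

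This closure is connected and projects into $\mathcal F^\circ$. It lies in one component of the preimage of $\mathcal F^\circ$. By the injectivity in Assumption 3, that component is a universal cover of $\mathcal F^\circ$. Thus $\gamma$ has bounded winding, which proves (b).

Finally, let $\gamma$ have period $T$. Then $\tilde\gamma(\sigma+T)=D\tilde\gamma(\sigma)$, where the deck transformation $D$ represents its loop. If $D$ has finite order, the lift is periodic. Otherwise the points $\tilde\gamma(kT)$, $k\ge0$, form an infinite subset of a closed discrete fiber, so the lift is not relatively compact. ∎

The order $1/H$ in (a) is optimal unless $\gamma(s)\to q_d$. Indeed, (R3) and Lemma 1 give $d(q(s),q_d)\le H\rho+e(\rho)$ for large $s$. If $\pi_1(\mathcal F^\circ)$ is finite, part (a) covers every regular reference, periodic or not.

## 5. Spacecraft Spin and Fly-Around Study

### 5.1. Model and geometry

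Consider the attitudes of $N\ge1$ spacecraft with dynamics (1), rate limit $\bar\Omega=\nu/h$, and torque box $|\tau_l|\le\bar\tau$. The only configuration constraints are those of [1] on relative attitude,

$$
d\big(R_i^\top R_j,\ R_{i,d}^\top R_{j,d}\big)\le\theta_{\max},\qquad\theta_{\max}>0.
$$

Assumption 1 is in force through Section 5.3.

We identify $R\in\mathrm{SO}(3)$ with the rigid formation $(RR_{i,d})_{i=1}^N$. This embeds $\mathrm{SO}(3)$ isometrically in $\mathcal F^\circ$ and sends $I$ to $q_d$. The increment of agent $i$ is $R_{i,d}^\top\xi$, where $\xi$ is the increment of $R$. Write $\Delta\xi=\xi(s+1)-\xi(s)$. Since $\xi\times J\xi=\xi\times(J-\tfrac12\|J\|I)\xi$, equation (1) gives

$$
h^2\|\tau_i\|\le\|J\|\big(\|\Delta\xi\|+\tfrac12\|\xi\|^2\big).\tag{9}
$$

The steady spin about a unit vector $n$ is

$$
\gamma(\sigma)=\mathrm{Exp}(\sigma wn),\qquad w=h\omega,\quad0<\omega<\bar\Omega.
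$$

Call the rate *exceptional* if $w/(4\pi)$ is rational with odd denominator in lowest terms. A spin whose period is a whole number of samples is not exceptional.

### 5.2. The least budget for a spin

**Theorem 3.** For the steady spin, let $\underline\Lambda$ and $\overline\Lambda$ be the lower and upper limits of $H\rho^\star(\gamma,H)$ as $H\to\infty$.

(a) Always $\underline\Lambda\ge2\pi-w/2$. If the rate is not exceptional, then $\underline\Lambda\ge2\pi$.

(b) If $\|J\|\omega^2<\bar\tau$, then $\overline\Lambda\le2\pi$. For such a nonexceptional rate,

$$
\lim_{H\to\infty}H\rho^\star(\gamma,H)=2\pi.
$$

(c) Let $J=J_0I$ and $\omega\le\bar\Omega/3$, and put $\Theta=J_0\omega^2/\bar\tau$. For every $\bar\tau>0$, with an absolute constant $C$,

$$
\max\Big\{2\pi-\frac w2,\ \frac{\Theta}{2\sqrt3}\Big\}\le\underline\Lambda\le\overline\Lambda\le C(1+\Theta).
$$

*Proof.* For the lower bounds, it suffices to consider sequences of runs with $H\to\infty$ and with budgets at most $\rho$, where $H\rho$ stays bounded. In particular, $\rho\to0$.

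*Part (a).* By Lemma 2(a) with $b=\pi$, the set $\mathcal O=\mathcal Q$ carries these runs once $\rho<\pi-\nu$. Consider the first agent, and choose quaternion signs so that its terminal lift is $1$. Regard $n$ as a pure quaternion. For large $s$, the executed lift is $\pm e^{nws/2}$ with a fixed sign.

These points advance in steps of length $w$ along a great circle through $-1$. They come within $w/2$ of $-1$ infinitely often. If the rate is not exceptional, the closed group generated by $e^{nw/2}$ contains $-1$, so they come arbitrarily close infinitely often. By (3) and Lemma 1, $H\rho+e(\rho)$ is at least $2\pi-w/2$ in general and at least $2\pi$ in the nonexceptional case.

*Part (b).* Fix a unit vector $n_\perp$ orthogonal to $n$. For real $\sigma$, define

$$
F(\sigma,\theta)=
\begin{cases}
\mathrm{Exp}(\tfrac{\sigma w}{2}n)\,\mathrm{Exp}(\theta n_\perp)\,\mathrm{Exp}(\tfrac{\sigma w}{2}n),&0\le\theta\le\pi,\\[2pt]
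\mathrm{Exp}((2\pi-\theta)n_\perp),&\pi\le\theta\le2\pi.
\end{cases}\tag{10}
$$

The first line is the classical anti-twister form of the belt trick [9, 10]. A half-turn about $n_\perp$ reverses $n$, so the two lines agree at $\theta=\pi$. The endpoints are $\gamma(\sigma)$ and $I$. Bi-invariance makes $F$ 1-Lipschitz in $\theta$.

For $\theta\ge\pi$, all triples are at rest. For $\theta\le\pi$, put $E=\mathrm{Exp}(wn/2)$ and $Y=\mathrm{Exp}(\theta n_\perp)$. Then

$$
F(s-1,\theta)^\top F(s,\theta)=E^{-(s-1)}\,(Y^\top EY)E\,E^{s-1}.
$$

The matrix $(Y^\top EY)E$ is a product of two rotations of angle $w/2$. Therefore $\|\xi(s)\|\le w<\nu$. Moreover, $\xi(s+1)=E^{-1}\xi(s)$, which gives $\|\Delta\xi\|\le w^2/2$. By (9), $\|\tau_i\|\le\|J\|\omega^2<\bar\tau$. Thus (10) is a contraction of width $2\pi$, and Lemma 3 applies.

*Part (c), upper bound.* Put $a=h^2\bar\tau/J_0$, so that $\Theta=w^2/a$. The gyroscopic term vanishes, and $\|\Delta\xi\|<a$ implies strict torque feasibility.

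Fix a smooth nondecreasing map $\theta(r)$ from $[0,1]$ onto $[0,2\pi]$ that equals $\pi$ near $r=1/2$. With $F$ as in (10), put $G(\sigma,r)=F(\sigma,\theta(r))$. We may take $K_\sigma=w$. The first three $r$-derivatives of $G$ are bounded by absolute constants.

Apply Lemma 5 with $M=10$. Triples of type (A) satisfy $\|\xi\|\le2w<\nu$ and $\|\Delta\xi\|\le2w/P$. For type (B), Taylor expansion at the middle point gives

$$
\mathrm{Log}\big(G(\sigma,r)^\top G(\sigma,r_\pm)\big)=(r_\pm-r)\zeta+O(|r_\pm-r|^2),
$$

where $\|\zeta\|$ and the remainder constant are absolutely bounded. Hence $\|\xi\|\le C_1/P$ and $\|\Delta\xi\|\le C_1/P^2$.

Both types are strictly admissible, with uniform margins, if

$$
P=\big\lceil C_2(\nu^{-1}+a^{-1/2}+w/a)\big\rceil
$$

and the absolute constant $C_2$ is large enough. Since $w<\nu<\pi$, the width (7) is at most a constant times $1+\sqrt\Theta+\Theta$. Lemma 3 proves the upper bound.

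*Part (c), lower bound.* In view of (a), only the bound $\Theta/(2\sqrt3)$ remains. We estimate how fast revisions can add kinetic energy to a fixed time window.

Let $\xi(s|t)$ be the increments of the first agent in row $t$. The torque box gives $\|\Delta\xi\|\le\sqrt3a$. Put $W=\lceil\sqrt H\rceil$. Choose $s_0$ so large that the spin is executed from $s_0$ onward and Lemma 1 applies from $s_0-H$ onward. Define

$$
\mathcal T(t)=\frac12\sum_{s=s_0+1}^{\min\{s_0+W,\ t+H\}}\|\xi(s|t)\|^2 .
$$

Then $\mathcal T(s_0-H)=0$ and $\mathcal T(s_0+W)=Ww^2/2$.

In passing from $t-1$ to $t$, first append any new term, using its value in row $t-1$. This happens $W$ times in total. By Lemma 1, each appended term is at most $2e(\rho)^2$.

Next write the revision as $R_1(s|t)=R_1(s|t-1)\mathrm{Exp}(\eta_s)$, with $\|\eta_s\|\le\rho$. Squared distance is smooth below $\pi$. Its first variation shows that the term with index $s$ changes by

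$$
\xi(s|t-1)^\top(\eta_s-\eta_{s-1})+O(\rho^2),
$$

where the remainder constant depends only on $\nu$. Summation by parts bounds the total change by $\rho(2\nu+\sqrt3aW)+C_\nu W\rho^2$. Adding the $H+W$ transitions and dividing by $W$ gives

$$
\frac{w^2}{2}\le2e(\rho)^2+(H+W)\rho\Big(\sqrt3a+\frac{2\nu}{W}+C_\nu\rho\Big).
$$

Letting $H\to\infty$ yields $\underline\Lambda\ge w^2/(2\sqrt3a)$. ∎

The quantity $\Theta/2$ is the angle needed to stop the spin with torque $\bar\tau$. Part (c) thus separates a regime governed by topology from one governed by braking. Among slow motions, the spin is asymptotically the hardest.

**Proposition 1.** For every $\varepsilon>0$, there is $w_0>0$ such that every rigid attitude reference with Lipschitz constant at most $w_0$ satisfies $\limsup_H H\rho^\star\le2\pi+\varepsilon$.

*Proof.* Fix a small $\delta\le\varepsilon/5$. A generic perturbation of a finite $\delta/2$-net of $S^3$ gives a $\delta$-net with the following property: neither its points nor the shortest arcs of length at most $3\delta$ between them contain $-1$.

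Approximate the lifted reference by a polygon $c$ on this net, as in Lemma 4, with $\eta=\delta/w_0$. The polygon has speed at most $3w_0$ and stays within $5\delta$ of the lift. Move from the lift to $c$, and then from $c$ to $1$, along shortest arcs. Use parameter lengths $5\delta$ and $2\pi$.

The finitely many possible edges of $c$ stay a positive distance from $-1$. The homotopy is therefore $C_\delta w_0$-Lipschitz in time, with $C_\delta$ independent of the reference. For small $w_0$, its projection is a contraction by (9). Apply Lemma 3. ∎

### 5.3. Single axes, keep-out cones, and fly-arounds

**Corollary 2.** Let $N=1$, and consider a regular steady spin.

(a) If predictions are restricted to rotations about the spin axis, then $\rho^\star\ge\pi-\nu$ for every $H$.

(b) Suppose predictions must satisfy $\angle(Rv_b,v_s)\ge\alpha$, where $v_b$ is a unit body vector, $v_s$ is a unit inertial vector, and $\nu<\alpha<\pi$. If the spin satisfies this constraint strictly, then $\rho^\star\ge\alpha-\nu$ for every $H$.

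*Proof.* For (a), take $\mathcal O=\mathcal F=\mathrm{SO}(2)$ and $b=\pi$. A turn has infinite order.

For (b), take $\mathcal O=\{R:Rv_b\ne v_s\}$. The map $R\mapsto Rv_b$ is 1-Lipschitz for the angular distance, so $\mathcal O$ contains the open $\alpha$-neighborhood of $\mathcal F$. The sets $\mathcal F^\circ$ and $\mathcal O$ are restrictions of one circle bundle to nested open discs in $S^2$. Their inclusion induces an isomorphism of fundamental groups, and both groups are $\mathbb Z$. A full turn is nontrivial in $\mathrm{SO}(3)$. It is therefore nontrivial in $\mathcal F^\circ$ and has infinite order there.

Theorem 2(b) applies in both cases. ∎

The values $h=0.14$ and $\bar\Omega=1.3$ of [1] give $\nu=0.182$. With that step bound, single-axis predictions need a budget above $2.95$ rad. A cone of half-angle $30^\circ$ forces a budget above $0.34$ rad. The latter holds even when the executed boresight points directly away from the cone at all times.

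**Corollary 3.** Consider position-only agents under Assumption 1.

(a) In the planar setting of Lemma 2(b), the continuous argument of $p_i-p_j$ along the executed polygon stays within $(H+1)\pi$ of a constant, on every edge. No budget rule can sustain a fly-around.

(b) For two agents in $\mathbb R^3$, let Assumption 2 hold. Suppose $\mathcal F^\circ$ contains the shell $\{p_2=p_{2,d},\ r_1\le\|p_1-p_2\|\le r_2\}$, where $0<r_1\le r_2$. Every regular reference in this shell, including a planar fly-around, has $\rho^\star=O(1/H)$.

*Proof.* (a) By Theorem 1, the total change of argument along $\Gamma_t$ is independent of $t$. The part after $q(t)$ has $H+1$ segments. Each avoids the origin and changes the argument by less than $\pi$.

(b) The shell is compact and simply connected, so it lifts to a compact set. Apply Theorem 2(a). ∎

### 5.4. A free terminal rest state

Some schemes let the prediction stop at any feasible configuration [5]. This does not remove the criterion.

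**Proposition 2.** Replace Assumption 1 by $\mathcal X_f=\{(q,q):q\in\mathcal F\}$, with $\Phi$ the identity.

(a) Under Assumptions 2 and 3, a regular periodic reference has $\rho^\star=O(1/H)$ if and only if its loop has finite order.

(b) A spin with single-axis predictions has $\rho^\star\ge\min\{w,\pi-\nu\}$ for every $H$.

(c) In the setting of Theorem 3(b), a nonexceptional spin has $H\rho^\star\to\pi$.

*Proof.* The derivation of (4) did not use Assumption 1. In a carried run with budgets at most $\rho$, the lifted stopping point

$$
\tilde z(t)=\tilde q(t+H|t)=\tilde q(t+H+1|t)
$$

therefore moves by at most $\rho$ per sample. Also $\tilde d(\tilde q(s),\tilde z(s-H-1))\le H\rho$. Joining these lifted revision segments gives

$$
\tilde d\big(\tilde q(s),\tilde q(s+k)\big)\le(2H+k)\rho,\qquad s>H.\tag{11}
$$

For (b), the left side is $kw$ for large $s$. Let $k\to\infty$.

For (c), fix $k$ with $e^{nwk/2}$ as close to $-1$ as desired, and let $H\to\infty$. This gives the lower bound $\pi$. For the upper bound, use the first line of (10) in Lemma 3, with a terminal equality constraint at $\mathrm{Exp}(\pi n_\perp)$.

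For (a), sufficiency follows from Theorem 2(a) with a terminal equality constraint. Conversely, suppose $\rho^\star=O(1/H)$. For each $k$, take $H\ge k$ so large that $\rho<\min\{\nu,b-\nu\}$. The path giving (11) then projects into $\mathcal F_\nu$ and has length bounded independently of $k$.

Let $T$ be the period and $D$ its deck transformation in the cover of $\mathcal O$. Translate each path by a power of $D$ so that it starts in $\tilde\gamma([0,T])$. As in Theorem 2(b), the endpoints lie in one compact set. Hence $D^j\tilde\gamma([0,T])$ meets that set for arbitrarily large $j$. Deck transformations act properly discontinuously, so $D$ has finite order. By Assumption 3, the loop has finite order in $\pi_1(\mathcal F^\circ)$ as well. ∎

## 6. Discussion

### 6.1. Relation to neighboring formulations

The schemes in [1–5] restrict plan changes in order to prove feasibility, safety, or stability. Theorem 2 addresses the complementary question of what such a restriction permits. We know of no earlier necessary and sufficient condition of this kind, or of an earlier sharp budget constant.

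Bhat and Bernstein [7] study continuous state feedback, and Mayhew, Sanfelice, and Teel [11] study unwinding caused by quaternion path lifting. Our controller may be discontinuous and may use rotation matrices throughout. The stored prediction nevertheless retains a quaternion sign.

Homotopy classes are standard in planning for physically tethered robots [12, 13]. Distributed MPC has also been designed to follow prescribed winding numbers [14]. Here the tether arises from the safety certificate, without a cable or a topological specification.

Several geometric ingredients are borrowed. The width of a contraction is analogous to the homotopic Fréchet distance [15]. The anti-twister is due to Adams [10]. Pengelley and Ramras [9] analyze which rotations and directions an untangling must use, and their results are the closest topological counterpart of Corollary 2(b). Lemma 5 combines trajectory time scaling [16] with an idea similar to Bangert's device of moving an iterated loop one piece at a time [17].

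### 6.2. Communication and computation

The constructed runs use only the packets of [1], and the cap never reduces their budgets. The agents must know the reference and a common contraction in advance. For a spin covered by Theorem 3(b), equations (5) and (10) give every prediction in closed form.

### 6.3. Scope and extensions

The positive results require a sufficiently long horizon, and the compactness argument does not give a practical value of $H_0$. The exact constant is not determined at exceptional rates or below the torque threshold of Theorem 3(b). Underactuation and execution errors are not covered.

The lower bounds concern terminal conditions at or near rest. A terminal trajectory that moves with the reference can carry its winding and avoid them. In that case the prediction no longer certifies a return to rest.

## 7. Conclusion

A sufficiently small prediction budget, together with a fixed terminal rest set, conserves the homotopy class of the executed path followed by the plan. Under the stated hovering and sampling assumptions, a regular periodic motion can be sustained with a vanishing budget exactly when its loop has finite order. A spacecraft with enough torque can spin indefinitely through its terminal attitude with budget $(2\pi+o(1))/H$, and this is optimal at nonexceptional rates. Single-axis predictions, or one keep-out cone with half-angle above the step bound, make a vanishing budget impossible.
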